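# Sensitivity entropy and the curse of parametric complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators need exponentially many parameters to approximate a general smooth operator, but only algebraically many for the classical solution operator of a Hamilton–Jacobi equation. This paper traces both facts to one quantity: the metric entropy of the set of *sensitivities*, the derivatives of point values of the output with respect to the input. The first contribution is a general positive result. Every differentiable operator on a bounded convex set whose sensitivities lie in a set of finite box-counting dimension is approximable at an algebraic rate, uniformly and stably, from algebraically many input–output pairs. We assume no governing equation, no continuity of the derivative and no compactness of the inputs, and the sensitivities may span an infinite-dimensional space. The second contribution is a converse. On a Hilbert ball, the class of operators with sensitivities in a star-shaped set $G$ has algebraic complexity if and only if $G$ has finite dimension. It suffers from the curse if and only if the entropy of $G$ grows at least like a power of the inverse accuracy. The approximating network works by solving Hamilton–Jacobi equations in the space of inputs.

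## 1. Introduction

This paper asks which constraints on the derivative of an operator allow it to be learned efficiently, and answers in terms of metric entropy. Subsection 1.1 reviews the literature and describes the contributions. Subsection 1.2 outlines the rest of the paper.

### 1.1. Context and Literature Review

Lanthaler and Stuart [15] proved two contrasting theorems. The first is the *curse of parametric complexity*: for every $r$, some $C^r$-functionals can be approximated to accuracy $\epsilon$ only by ReLU neural operators of size $\exp(c\epsilon^{-\gamma})$. The second is that classical solution operators of Hamilton–Jacobi equations have algebraic complexity. Its proof uses an architecture, HJ-Net, built on the method of characteristics. They ask for an abstract description of the operators that can be approximated efficiently.

The negative result has since been extended to data complexity [11] and bit complexity [14], and related to packing numbers of the inputs [17]. Positive results rest mainly on holomorphy [9], on Barron-type representations [13], or on emulating a solver for a known equation, as in [2, 4]. See the surveys [3, 19]. The first of these singles out the search for further classes with algebraic sample complexity as an open problem.

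Our starting point is a feature of the Hamilton–Jacobi example that can be stated without the equation. The derivative of $u\mapsto \mathcal S^\dagger(u)(y)$ is a Dirac mass $\delta_q$, located at the foot of the characteristic through $y$. As $u$ ranges over an infinite-dimensional set, the derivative stays in a $d$-dimensional one.

Active subspaces [6] and derivative-informed networks [18] exploit derivatives that lie near a low-dimensional *linear* space. The operator then depends on only a few linear measurements. Dirac masses are not of this kind. The dimension of a subspace that approximates them grows like a power of $\epsilon^{-1}$, so linear reduction gives only an exponential complexity bound.

The first contribution, Theorem 2.2, is that *nonlinear* finite-dimensionality is enough. For convex functionals this is elementary, because they are maxima of their tangent planes. In general, a short list of possible tangent planes does not reveal which one is active at a given input. Selecting the active one can be exponentially hard for functionals that are only piecewise differentiable (Proposition 2.9). We show that everywhere differentiability removes this obstruction.

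The second contribution, Theorem 2.3, bounds parametric and data complexity from both sides by covering numbers of the set of derivatives. It determines exactly which star-shaped constraints on the derivative lead to the curse. The two theorems of [15] correspond to the two extremes of this criterion, a ball of the dual space and a set of Dirac masses.

Several ideas come from other fields.

- Covering numbers of the range of a gradient were used by Chatterjee and Dembo [5] in large deviation theory.
- The rigidity of smooth functions with a thin gradient range goes back to the theory of developable surfaces; see Korobkov [12].
- Gopalan, Nisan, Servedio, Talwar and Wigderson [8] showed that Boolean functions of low sensitivity have small circuits, by propagating values from sparse inputs. That strategy inspired our construction.
- Our error analysis uses monotone schemes as in Crandall and Lions [7] and quadratic regularization as in Lasry and Lions [16]. The min–max steps resemble the games of Kohn and Serfaty [10].

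### 1.2. Organization

Section 2 contains the setting, the main theorems and examples. Section 3 defines the network. Section 4 estimates its error and size, and deduces the upper bounds on parametric complexity. Section 5 concludes. The appendices contain a regularization lemma, the lower bounds and the remaining proofs.

## 2. Sensitivities and the Curse of Parametric Complexity

### 2.1. Setting

Let $\mathcal X$ be a real Banach space and let $K\subset\mathcal X$ be nonempty, bounded and convex. We call $K$ a *Hilbert ball* if it is the closed unit ball of a Hilbert space $\mathcal Z$ continuously embedded in $\mathcal X$. Balls in Sobolev spaces $H^\rho$ are the standard example.

Linear functionals are measured by their oscillation on $K$:
$$
|g|_K:=\sup_{v,w\in K}\langle g,v-w\rangle ,\qquad g\in\mathcal X^* .
$$
Throughout, $G\subset\mathcal X^*$ is a nonempty set, normalized so that $|g|_K\le1$ on $G$. Let $N(\delta)$ be the least cardinality of a subset of $G$ that is a $\delta$-net for $|\cdot|_K$. We say that $G$ has *finite dimension* if, for some $A,k\ge1$,
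$$
N(\delta)\le (A/\delta)^k\qquad\text{for all }\delta\in(0,1]. \tag{2.1}
$$
We call $G$ *star-shaped* if $\lambda G\subset G$ for all $\lambda\in[0,1]$.

**Definition 2.1 (Sensitivities).** The class $\mathcal F(K,G)$ consists of all $F:K\to\mathbb R$ such that, for every $w\in K$, there is $g\in G$ with
$$
\lim_{\lambda\downarrow0}\frac{F(w+\lambda(v-w))-F(w)}{\lambda}=\langle g,v-w\rangle\qquad\text{for all }v\in K .
$$
An operator $\mathcal S^\dagger$ from $K$ to real functions on a set $\Omega$ *has sensitivities in $G$* if $u\mapsto\mathcal S^\dagger(u)(y)$ belongs to $\mathcal F(K,G)$ for every $y\in\Omega$.

Every $F\in\mathcal F(K,G)$ is differentiable along segments. By the mean value theorem, for all $v,w\in K$,
$$
F(v)-F(w)=\langle g,v-w\rangle\quad\text{for some }g\in G. \tag{2.2}
$$
In particular, the oscillation of $F$ is at most $1$.

We measure complexity as in [15, Definitions 2.8 and 2.10]. The size of a ReLU network is its number of nonzero weights and biases. For $U\subset K$, let $\mathrm{cmplx}_U(F,\epsilon)$ be the least size of a ReLU network $\Phi$ such that
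$$
\sup_{u\in U}|F(u)-\Phi(\mathcal Lu)|\le\epsilon
$$
for some linear map $\mathcal L:\mathcal X\to\mathbb R^\ell$. Put
$$
\mathrm{cmplx}(K,G,\epsilon):=\sup_{F\in\mathcal F(K,G)}\mathrm{cmplx}_K(F,\epsilon).
$$
Finally, let $\mathrm{data}(K,G,\epsilon)$ be the least number of fixed inputs $u_j\in K$ such that every $F\in\mathcal F(K,G)$ can be recovered from the values $F(u_j)$ with uniform error at most $\epsilon$. Any recovery method is allowed.

Unless stated otherwise, $c$ and $C$ denote positive universal constants.

### 2.2. Main Theorems

**Theorem 2.2 (Finite-Dimensional Sensitivities Beat the Curse).** Assume (2.1), and let $\epsilon\in(0,\frac12]$. There are inputs $u_1,\dots,u_m\in K$, a bounded linear map $\mathcal L:\mathcal X\to\mathbb R^\ell$ and a ReLU network $\Phi:\mathbb R^{\ell}\times\mathbb R^m\to\mathbb R$, depending only on $K$, $G$ and $\epsilon$, such that
$$
\ell+m+\mathrm{size}(\Phi)\le(A/\epsilon)^{Ck^2}
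$$
and, for all $F\in\mathcal F(K,G)$, $u\in K$ and $z\in\mathbb R^m$,
$$
|F(u)-\Phi(\mathcal Lu,z)|\le\epsilon+\max_j|z_j-F(u_j)| .
$$
In particular, $\mathrm{cmplx}(K,G,\epsilon)$ and $\mathrm{data}(K,G,\epsilon)$ are at most $(A/\epsilon)^{Ck^2}$.

Thus every operator with sensitivities in $G$ satisfies
$$
\sup_{u\in K}\ \sup_{y\in\Omega}\ \Big|\mathcal S^\dagger(u)(y)-\Phi\big(\mathcal Lu,\ \mathcal S^\dagger(u_1)(y),\dots,\mathcal S^\dagger(u_m)(y)\big)\Big|\le\epsilon .
$$
For fixed $y$, the training outputs act as biases in the first layer. The approximation is therefore of neural network-type in the sense of [15]. One network serves the whole class, and it does not amplify errors in the data.

The next theorem treats sets $G$ of arbitrary entropy.

**Theorem 2.3 (Entropy Bounds).** Let $K$ be a Hilbert ball and $0<\epsilon\le1/1280$.

(a) For every $G$,
$$
\log\mathrm{cmplx}(K,G,\epsilon)\le C\,\frac{\big(\log N(c\epsilon^8)+\log\epsilon^{-1}\big)^2}{\log\epsilon^{-1}},
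\qquad
\mathrm{data}(K,G,\epsilon)\le N(\epsilon^2)^2 .
$$

(b) If $G$ is star-shaped and $m_\epsilon:=\epsilon^{1/3}\big(N(22\epsilon^{1/3})-1\big)$, then
$$
\mathrm{cmplx}(K,G,\epsilon)\ge c\,m_\epsilon^{1/4},
\qquad
\mathrm{data}(K,G,\epsilon)\ge m_\epsilon .
$$

Comparing (a) with (b) gives the classification. We say that a quantity is *algebraic* if it is $O(\epsilon^{-\gamma})$ for some $\gamma$. We say that it *suffers from the curse* if it exceeds $\exp(\epsilon^{-\gamma})$ for some $\gamma>0$ and all small $\epsilon$.

**Corollary 2.4 (Criterion for the Curse).** Let $K$ be a Hilbert ball and let $G$ be star-shaped. Consider
$$
\mathrm{cmplx}(K,G,\epsilon),\qquad \mathrm{data}(K,G,\epsilon),\qquad N(\epsilon).
$$
If one of these quantities is algebraic, then all three are. If one suffers from the curse, then all three do.

Finite smoothness does not affect this criterion. The functionals used in part (b) are $C^\infty$. After multiplication by a constant and a power of $\epsilon$, both depending on $r$, their derivatives in $\mathcal Z$ up to order $r$ are bounded by $1$ on $K$. Corollary 2.4 therefore also holds within the unit ball of $C^r$, for every $r$.

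On the hypercubes of [15, Definition 2.3], the square in part (a) can be removed if the functional is defined on a somewhat larger set. Let $e_j\in\mathcal X$ be unit vectors with bounded biorthogonal functionals, let $a>0$ and $\alpha>1$, and put
$$
Q_\alpha=\Big\{a\sum_{j\ge1}j^{-\alpha}\xi_je_j:\ \xi_j\in[0,1]\Big\},\qquad R=a\sum_{j\ge1}j^{-\alpha}.
$$

**Theorem 2.5 (Hypercubes).** Suppose that $K$ is closed and contains $0$ and all $Re_j$, as does the closed ball of radius $R$. There is $C_\alpha$, depending only on $\alpha$, such that for every $G$, every $F\in\mathcal F(K,G)$ and every $\epsilon\in(0,\frac12]$,
$$
\mathrm{cmplx}_{Q_\alpha}(F,\epsilon)\le\big(N(\epsilon^{C_\alpha})/\epsilon\big)^{C_\alpha}.
$$

Under (2.1), the resulting exponent is linear in $k$. This order is optimal, already for functions of $k$ variables [15, Proposition 2.1].

### 2.3. Examples

**Example 2.6 (Sparse Sensitivities).** Let $K$ be bounded and convex in $C^r(\mathbb T^d)$, $r\ge1$. Suppose that every sensitivity of $\mathcal S^\dagger$ has the form
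$$
\varphi\mapsto\sum_{j=1}^{p}a_j\,D^{\nu_j}\varphi(q_j),\qquad |\nu_j|\le r-1,
$$
with $p$ fixed and the $a_j$ uniformly bounded. These functionals lie in finitely many Lipschitz images of a bounded subset of $\mathbb R^{p(d+1)}$. After normalization, Theorem 2.2 applies with $k=p(d+1)$. The points $q_j$ and weights $a_j$ may depend on the whole input, in a way that need not be known.

**Proposition 2.7 (First-Order Equations).** Consider
$$
\partial_tv+H(t,q,v,\nabla v)=0\quad\text{on }\mathbb T^d\times[0,T],\qquad v(\cdot,0)=u,
$$
with $H\in C^2$. Let $K\subset C^2(\mathbb T^d)$ be bounded and convex. Suppose that each $u\in K$ has a classical solution, with $\|v(\cdot,t)\|_{C^2}$ bounded uniformly in $u$ and $t$. Then the sensitivities of $u\mapsto v(\cdot,T)$ are uniformly bounded multiples of Dirac masses. Hence this operator has algebraic complexity.

For the equations of [15], with a compact convex set of data and $T<T^*$, the hypothesis is supplied by [15, Proposition 3.2].

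Higher derivatives may be used in place of the first. This covers, for instance, all continuous polynomials.

**Corollary 2.8 (Higher Derivatives).** Let $K$ be the closed ball of radius $R$. Let $F$ be $C^r$ near $K$, with derivatives up to order $r$ bounded on $K$. If $\{D^rF(w):w\in K\}$ has finite dimension in the norm of $r$-linear forms, then $\mathrm{cmplx}_{Q_\alpha}(F,\epsilon)$ is algebraic.

Proposition 2.7 and Corollary 2.8 are proved in Appendix C.

### 2.4. Limitations of the Setting

Differentiability cannot be replaced by piecewise differentiability.

**Proposition 2.9 (Kinks Restore the Curse).** Let $K$ be the unit ball of $C^r(\mathbb T^d)$, $r\ge1$. For every sufficiently small $\epsilon$, there is a piecewise linear, $1$-Lipschitz functional $F$ on $C(\mathbb T^d)$ whose derivative is a Dirac mass wherever it exists, and for which
$$
\mathrm{cmplx}_K(F,\epsilon)\ge\exp\big(c_{d,r}\,\epsilon^{-d/r}\big).
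$$

There are two further limitations. Corollary 2.4 characterizes classes of operators, and an individual operator with a large set of sensitivities may still be easy to approximate. Also, our exponents are large. For a smooth Hamilton–Jacobi equation, HJ-Net has a much better rate.

## 3. A Min–Max Neural Operator

The construction rests on two observations.

The first is a uniqueness property. Let $G$ have dimension $k$, and let $F,F'\in\mathcal F(K,G)$ agree on the boundary of a simplex of dimension $s>2k$. The gradients of $F-F'$ along the simplex lie in a set of dimension at most $2k$, so they miss arbitrarily small vectors. A small linear perturbation of $F-F'$ then has no interior critical point, and it follows that $F=F'$ on the simplex. Thus the values of $F$ at combinations of $s+1$ points are determined by its values at combinations of $s$ points.

The second is that a small amount of the input $u$ can be exchanged for one of finitely many fixed *anchors*. Only the numbers $\langle g,u\rangle$ are needed to account for the exchange. Repeated exchanges would produce exponentially many combinations of anchors, but the first observation keeps the combinations sparse.

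Fix $\epsilon\in(0,\frac12]$ and $U\subset K$. Let $G_\epsilon\subset G$ be an $\epsilon$-net with $N(\epsilon)$ elements. We call $b_1,\dots,b_n\in K$ *anchors for $U$* if
$$
\max_{1\le i\le n}\langle g-g',b_i-u\rangle\ge-3\epsilon\qquad\text{for all }g,g'\in G,\ u\in U. \tag{3.1}
$$
There are always anchors for $U=K$ with $n\le N(\epsilon)^2$. Indeed, for each pair $g,g'\in G_\epsilon$, choose a point of $K$ at which $g-g'$ is within $\epsilon$ of its supremum.

Put $b_0:=u$. Let $\Delta\subset\mathbb R^{n+1}$ be the standard simplex, with vertices $\mathbf e_0,\dots,\mathbf e_n$, and write
$$
w(x)=\sum_{i=0}^nx_ib_i\in K,\qquad x\in\Delta .
$$
Fix positive integers $J$ and $s$, and let $h=J^{-7}$. For $t=0,\dots,J$, define
$$
\Sigma_t=\big\{x\in\Delta\cap h\mathbb Z^{n+1}:\ x_0=t/J,\ \text{at most $s$ of }x_1,\dots,x_n\text{ are nonzero}\big\}.
$$
Define $\overline\Sigma_t$ in the same way, with $s+1$ in place of $s$. The network computes arrays $V_t$ on $\Sigma_t$ and $\overline V_t$ on $\overline\Sigma_t$, which approximate $F\circ w$.

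### 3.1. Step a) Encoding

Set $\mathcal Lu=(\langle g,u\rangle)_{g\in G_\epsilon}$. The points $w(x)$ with $x\in\Sigma_0$ do not depend on $u$. They are the training inputs $u_1,\dots,u_m$. Let $V_0$ be the corresponding data vector $z$.

### 3.2. Step b) Filling

This step extends $V_t$ to $\overline V_t$. Fix distinct indices $i_0<\dots<i_s$ in $\{1,\dots,n\}$. Let $\Gamma$ be the set of points of $\overline\Sigma_t$ supported in $\{0,i_0,\dots,i_s\}$, and put
$$
\partial\Gamma=\Gamma\cap\Sigma_t,\qquad \Gamma^\circ=\Gamma\setminus\Sigma_t .
$$
Each point of $\overline\Sigma_t\setminus\Sigma_t$ belongs to exactly one such $\Gamma^\circ$. For $j=1,\dots,s$, define
$$
\mathbf d_j=\mathbf e_{i_j}-\mathbf e_{i_0},\qquad \pi_j(g)=\langle g,b_{i_j}-b_{i_0}\rangle .
$$
Then $\pi(G)\subset[-1,1]^s$. Choose an $h$-net $P\subset\pi(G)$ in the maximum norm, with $|P|\le(2/h)^s$. Also choose a point $x^*\in\partial\Gamma$.

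On $\partial\Gamma$, set $\phi_\nu=V_t$ for all $\nu\ge0$. For $x\in\Gamma^\circ$, set $\phi_0(x)=V_t(x^*)-2$ and iterate
$$
\phi_{\nu+1}(x)=\min_{p\in P}\ \max_{1\le j\le s,\ \pm}\ \big[\phi_\nu(x\pm h\mathbf d_j)\mp hp_j\big]. \tag{3.2}
$$
All the points $x\pm h\mathbf d_j$ lie in $\Gamma$. Define $\overline V_t=\phi_{8J^{11}}$ on $\Gamma$, and $\overline V_t=V_t$ on all of $\Sigma_t$.

The iteration (3.2) is a monotone scheme for the Hamilton–Jacobi equation
$$
\partial_\tau\phi=\operatorname{dist}_\infty\big(\nabla\phi,\pi(G)\big),
$$
posed on a simplex of inputs. The target functional is a steady state of this equation.

### 3.3. Step c) Exchange

For $x\in\Sigma_{t+1}$, define
$$
V_{t+1}(x)=\min_{g\in G_\epsilon}\ \max_{1\le i\le n}\Big[\overline V_t\Big(x+\frac{\mathbf e_i-\mathbf e_0}{J}\Big)-\frac{\langle g,b_i-u\rangle}{J}\Big]. \tag{3.3}
$$
The arguments of $\overline V_t$ lie in $\overline\Sigma_t$.

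### 3.4. Summary of the Network

After Step a), perform Steps b) and c) for $t=0,\dots,J-1$. The set $\Sigma_J$ is the single point $\mathbf e_0$, and $w(\mathbf e_0)=u$. The output is
$$
\Phi(\mathcal Lu,z):=V_J(\mathbf e_0).
$$
The input $u$ enters only in (3.3), and only through $\mathcal Lu$. The functional $F$ enters only through $z$.

## 4. Error Estimates and Complexity

Subsection 4.1 states the approximation estimate and derives the upper bounds on parametric complexity from it. Subsections 4.2 and 4.3 analyze the filling and exchange steps.

### 4.1. The Network Beats the Curse of Parametric Complexity

**Theorem 4.1 (Approximation Estimate).** Let $b_1,\dots,b_n$ be anchors for $U$. Put $M=3(n+1)^2/\epsilon$. If $K$ is a Hilbert ball, one may instead take $M=3/\epsilon$. Suppose that
$$
J\ge40M/\epsilon,\qquad J^s>N(J^{-4})^2. \tag{4.1}
$$
Then $\Phi$ is realized by a ReLU network with $\ell+m+\mathrm{size}(\Phi)\le(nJ)^{Cs}$. For all $F\in\mathcal F(K,G)$, $u\in U$ and $z\in\mathbb R^m$,
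$$
|F(u)-\Phi(\mathcal Lu,z)|\le10\epsilon+\max_j|z_j-F(u_j)| .
$$

The derivative of $F$ has no modulus of continuity, so Taylor expansion gives no uniform estimate. The following lemma, proved in Appendix A, supplies one-sided expansions. Their slopes are actual values of the gradient. Averages of gradients would not do, since the convex hull of $G$ may have very large entropy.

**Lemma 4.2 (One-Sided Regularization).** Let $B$ be a compact convex subset of a Euclidean space, containing a ball of radius $\rho$. Let $f$ be continuous on $B$ and Gateaux differentiable in its interior. Suppose that $|\nabla f(\zeta)\cdot(x'-x)|\le1$ for all interior $\zeta$ and all $x,x'\in B$.

For $\epsilon\in(0,\frac12]$, there are $f^\pm:B\to\mathbb R$ with $|f^\pm-f|\le\epsilon$ and the following property. For each $x\in B$, there are interior points $\zeta^\pm$ such that
$$
\pm\Big(f^\pm(x')-f^\pm(x)-\nabla f(\zeta^\pm)\cdot(x'-x)\Big)\ge-\frac{3|x'-x|^2}{\epsilon\rho^2}\qquad\text{for all }x'\in B .
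$$

*Proof of Theorem 4.1.* Fix $F$, $u$ and $z$.

**Step 1: (Barriers)** There are $f^\pm:\Delta\to\mathbb R$ with $|f^\pm-F\circ w|\le\epsilon$ such that, for every $x\in\Delta$, some $g^\pm\in G$ satisfy
$$
\begin{aligned}
f^+(x')&\ge f^+(x)+\langle g^+,w(x')-w(x)\rangle-M|x'-x|_1^2,\\
f^-(x')&\le f^-(x)+\langle g^-,w(x')-w(x)\rangle+M|x'-x|_1^2
\end{aligned} \tag{4.2}
$$
for all $x'\in\Delta$.

In general, apply Lemma 4.2 to $F\circ w$ on $B=\Delta$, regarded as a subset of its affine hull, with $\rho=1/(n+1)$. Its hypotheses follow from Definition 2.1 and (2.2).

If $K$ is a Hilbert ball, apply the lemma to $F$ on $B=K\cap\operatorname{span}(b_0,\dots,b_n)$, with $\rho=1$. Then compose with $w$ and use $\|w(x')-w(x)\|_{\mathcal Z}\le|x'-x|_1$.

In both cases the oscillation of $f^\pm$ is at most $1+2\epsilon\le2$. The barriers depend on $u$, but they are used only in the analysis.

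**Step 2: (Propagation of the Error)** Call a function $V$ on a subset of $\Delta$ *$E$-accurate* if
$$
f^+-E\le V\le f^-+E
$$
on its domain. With $\kappa=\max_j|z_j-F(u_j)|$, the array $V_0$ is $(\epsilon+\kappa)$-accurate.

By Propositions 4.3 and 4.4 below, passing from $V_t$ to $V_{t+1}$ increases $E$ by at most $J^{-2}+7\epsilon/J\le8\epsilon/J$. Hence $V_J$ is $(9\epsilon+\kappa)$-accurate. Since $|f^\pm(\mathbf e_0)-F(u)|\le\epsilon$, the error bound follows.

**Step 3: (Size)** We have
$$
|\overline\Sigma_t|\le\big(n(J^7+1)\big)^{s+1},\qquad \ell=N(\epsilon)\le N(J^{-4})\le J^s .
$$
An update (3.2) takes $O(s(2J^7)^s)$ operations and is repeated $8J^{11}$ times at each point. An update (3.3) takes $O(n\ell)$ operations. There are $J$ levels. In total, $\Phi$ is computed by at most $(nJ)^{Cs}$ operations, each an affine combination, a maximum or a minimum of two numbers.

With $\sigma(a)=\max(a,0)$, we have $a=\sigma(a)-\sigma(-a)$ and $\max(a,b)=a+\sigma(b-a)$. Each operation can thus be performed in two ReLU layers, while all earlier values are carried along. The resulting size is at most quadratic in the number of operations and inputs. ∎

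*Proof of Theorem 2.2.* Apply Theorem 4.1 with $U=K$ and with $\epsilon/10$ in place of $\epsilon$. We may take $n\le(10A/\epsilon)^{2k}$. Let $J$ be the least integer that is at least $A$ and satisfies the first condition in (4.1). Then $J\le(A/\epsilon)^{Ck}$. Moreover,
$$
N(J^{-4})^2\le(AJ^4)^{2k}\le J^{10k},
$$
so $s=\lfloor10k\rfloor+1$ is admissible. This gives $(nJ)^{Cs}\le(A/\epsilon)^{Ck^2}$. Fixing $z_j=F(u_j)$ turns the last $m$ inputs into biases, without increasing the size. ∎

*Proof of the first bound in Theorem 2.3(a).* Again use accuracy $\epsilon/10$, now with $M=30/\epsilon$ and $J=\lceil12000\,\epsilon^{-2}\rceil$. Then $J^{-4}\ge c\epsilon^8$.

Write $\Lambda=\log N(c\epsilon^8)$, which we may assume finite. We have $\log n\le2\Lambda$, and the least admissible $s$ satisfies $s\le1+2\Lambda/\log J$. Therefore
$$
Cs\log(nJ)\le C\,\frac{(\log J+2\Lambda)^2}{\log J}.
$$
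Since $\log J$ is comparable to $\log\epsilon^{-1}$, the claim follows. ∎

*Proof of Theorem 2.5.* Choose $n\le\epsilon^{-C_\alpha}$ so that $a\sum_{j\ge n}j^{-\alpha}\le\epsilon R$. Every $u\in Q_\alpha$ is then of the form $u'+\lambda v$, where
$$
u'\in\operatorname{conv}\{0,Re_1,\dots,Re_{n-1}\},\qquad v\in K,\qquad 0\le\lambda\le\epsilon .
$$
Since $0\in K$, we have $|\langle g-g',\lambda v\rangle|\le2\epsilon$ for $g,g'\in G$. Thus $0,Re_1,\dots,Re_{n-1}$ are anchors for $Q_\alpha$.

Take $M=3(n+1)^2/\epsilon$, and take the least $J$ and $s$ satisfying (4.1). After enlarging $C_\alpha$, we have $n\le J\le\epsilon^{-C_\alpha}$. Also $J^s\le J\,N(J^{-4})^2$. The size is therefore at most $\big(J\,N(J^{-4})^2\big)^{2C}$. Replace $\epsilon$ by $\epsilon/10$ to conclude. ∎

### 4.2. Filling Error

**Proposition 4.3.** If $V_t$ is $E$-accurate, then $\overline V_t$ is $(E+J^{-2})$-accurate.

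*Proof.* Fix a set $\Gamma$ as in Subsection 3.2, and put $\eta=J^{-2}$ and $\delta=J^{-4}$. The number of iterations is $\nu_*=8J^{11}=8/(h\delta)$.

**Step 1: (A Missing Slope)** There is $\omega\in[0,\eta]^s$ such that
$$
|\pi(g)+\omega-\pi(g')|_\infty>\delta\qquad\text{for all }g,g'\in G. \tag{4.3}
$$
Indeed, $|\pi(g)-\pi(g')|_\infty\le|g-g'|_K$. Hence the closed $\delta$-neighbourhood of $\pi(G)-\pi(G)$ is covered by $N(\delta)^2$ closed cubes of side $6\delta$. Each cube contains at most one point of the grid $(7\delta\mathbb Z)^s\cap[0,\eta]^s$. This grid has at least $(J^2/7)^s\ge J^s$ points. By (4.1), one of them lies outside all the cubes.

**Step 2: (Upper Bound)** We claim that, on $\Gamma$,
$$
\phi_\nu\le f^-+E+5Mh^2\nu .
$$
This holds on $\partial\Gamma$ by hypothesis. For $\nu=0$ it holds on $\Gamma^\circ$ because the oscillation of $f^-$ is at most $2$.

Assume the claim for $\nu$, and let $x\in\Gamma^\circ$. Take $g^-$ from (4.2), and choose $p\in P$ with $|\pi(g^-)-p|_\infty\le h$. For each $j$ and each sign,
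$$
f^-(x\pm h\mathbf d_j)\mp hp_j\le f^-(x)+h^2+4Mh^2\le f^-(x)+5Mh^2 .
$$
Substitution in (3.2) gives the claim for $\nu+1$. At the final iteration,
$$
5Mh^2\nu_*=40MJ^{-3}\le\eta .
$$

**Step 3: (Lower Bound)** Define the tilted barrier
$$
\psi(x)=f^+(x)-E-\eta+\sum_{j=1}^s\omega_jx_{i_j}.
$$
Then $f^+-E-\eta\le\psi\le f^+-E$. For $x\in\Gamma^\circ$, take $g^+$ from (4.2). For every $p\in P$, (4.3) gives
$$
\begin{aligned}
\max_{j,\pm}\big[\psi(x\pm h\mathbf d_j)\mp hp_j\big]
&\ge\psi(x)+h\,|\pi(g^+)+\omega-p|_\infty-4Mh^2\\
&\ge\psi(x)+h\delta/2 .
\end{aligned} \tag{4.4}
$$
Here we used $8Mh\le\delta$.

On $\partial\Gamma$ we have $\phi_\nu\ge\psi$. On $\Gamma^\circ$ we have $\phi_0\ge f^+(x^*)-E-2\ge\psi-4$. By (3.2), (4.4) and induction,
$$
\phi_\nu\ge\psi-\max\{4-\nu h\delta/2,\ 0\}\quad\text{on }\Gamma .
$$
Thus $\phi_{\nu_*}\ge\psi\ge f^+-E-\eta$. ∎

### 4.3. Exchange Error

**Proposition 4.4.** If $\overline V_t$ is $E$-accurate, then $V_{t+1}$ is $(E+7\epsilon/J)$-accurate.

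*Proof.* Fix $x\in\Sigma_{t+1}$ and take $g^\pm$ from (4.2). The displacement $(\mathbf e_i-\mathbf e_0)/J$ has $\ell^1$-norm $2/J$ and changes $w$ by $(b_i-u)/J$. By (3.3) and the anchor property (3.1),
$$
\begin{aligned}
V_{t+1}(x)&\ge f^+(x)-E-\frac{4M}{J^2}+\frac1J\min_{g\in G_\epsilon}\max_i\langle g^+-g,b_i-u\rangle\\
&\ge f^+(x)-E-\frac{4M}{J^2}-\frac{3\epsilon}J .
\end{aligned}
$$
For the upper bound, choose $g\in G_\epsilon$ with $|g^--g|_K\le\epsilon$ in (3.3). This gives
$$
V_{t+1}(x)\le f^-(x)+E+\frac{4M}{J^2}+\frac\epsilon J .
$$
Since $M/J\le\epsilon$, the proposition follows. ∎

## 5. Conclusions

A differentiable operator with a finite-dimensional set of sensitivities has algebraic parametric and data complexity, whatever the dimension of its input space. For star-shaped derivative constraints on Hilbert balls, finite dimension is also necessary, and the entropy of the constraint decides whether the curse occurs. Classical Hamilton–Jacobi operators are tractable because their sensitivities are Dirac masses. The characteristics are needed to verify this fact, but not to build the approximation.

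One quantitative question remains open. On Hilbert balls, the logarithm of the parametric complexity lies between the entropy and its square, up to logarithmic terms and algebraic changes of scale. For data complexity there is no such gap, and Theorem 2.5 removes the square in the hypercube setting. We do not know whether it can be removed in general. It would also be useful to know whether networks of small depth attain algebraic rates under (2.1).

## Appendix A. Proof of Lemma 4.2

We may assume that the ball is centred at $0$ and that $f(0)=0$. Put $\theta=\epsilon/3\le\frac16$. By the hypothesis and the mean value theorem, $f$ is Lipschitz with constant $1/(2\rho)$, and
$$
|f(x)|\le1,\qquad |f((1-\theta)x)-f(x)|\le\theta\qquad\text{for }x\in B .
$$
Define
$$
f^+(x)=\frac1{1-\theta}\max_{\zeta\in B}\Big[f(\zeta)-\frac{|\zeta-(1-\theta)x|^2}{\theta\rho^2}\Big].
$$
Let $\zeta$ be a maximizer. Comparison with the point $(1-\theta)x$ gives $|\zeta-(1-\theta)x|\le\theta\rho/2$. The ball of radius $\theta\rho$ about $(1-\theta)x$ lies in $B$, so $\zeta$ is an interior point.

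The maximum exceeds $f((1-\theta)x)$ by an amount between $0$ and $\theta/4$. Hence
$$
|f^+(x)-f(x)|\le\frac{\theta/4+\theta+\theta}{1-\theta}\le\epsilon .
$$
The first-order condition at $\zeta$ reads
$$
\nabla f(\zeta)=\frac{2(\zeta-(1-\theta)x)}{\theta\rho^2}.
$$
Use the same $\zeta$ as a competitor in the definition of $f^+(x')$ and expand the square. This yields
$$
f^+(x')\ge f^+(x)+\nabla f(\zeta)\cdot(x'-x)-\frac{1-\theta}{\theta\rho^2}|x'-x|^2,
$$
as required. For $f^-$, apply the construction to $-f$ and change the sign. ∎

## Appendix B. Lower Bounds

We use the following bound of Goldberg and Jerrum [1, Theorem 8.4]. If a family of $\{0,1\}$-valued functions has $p$ real parameters and is evaluated with $T$ arithmetic operations and comparisons, then its VC dimension is at most $4p(T+2)$.

In a ReLU network of size at most $W$, at most $W$ hidden units influence the output. Compose such a network with a linear map on $\mathbb R^D$. The result is an instance of one fixed architecture with $W$ hidden units, in which each unit and the output are connected to all inputs and all earlier units. For that architecture, $p$ and $T$ are $O((W+D)^2)$. Consequently, if thresholding these functions realizes all labelings of $m$ points in $\mathbb R^D$, then
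$$
m\le C(W+D)^4. \tag{B.1}
$$

### B.1. Proof of Theorem 2.3(b)

Represent the restriction of each $g\in G$ to $\mathcal Z$ by a vector in $\mathcal Z$, again written $g$. Norms and inner products below are those of $\mathcal Z$. Then $|g|_K=2\|g\|\le1$. Put
$$
\rho=(160\epsilon)^{1/3}\le\tfrac12,\qquad \beta=\rho^2/16 .
$$

**Step 1: (Separated Directions)** Let $\theta_1,\dots,\theta_m$ be a maximal family in
$$
\{g/\|g\|:\ g\in G,\ \|g\|\ge\rho\}
$$
with mutual distances at least $\rho$. If there are arbitrarily large such separated families, the argument below shows that both complexities are infinite. We may therefore assume that $m$ is finite.

Each $g\in G$ is within $\rho$ of $0$ or of a point $j\rho\theta_i$ with $j$ an integer, $1\le j\le1/\rho$. Choose a point of $G$ in each of these balls that meets $G$. This gives $N(4\rho)\le1+m/\rho$. Since $\epsilon^{1/3}\le\rho$ and $4\rho\le22\epsilon^{1/3}$, we have $m\ge m_\epsilon$.

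**Step 2: (Independent Caps)** Put
$$
C_i=\{u\in K:(\theta_i,u)\ge1-\beta\}.
$$
Points of $C_i$ lie within $\sqrt{2\beta}<\rho/2$ of $\theta_i$, so the caps are disjoint. Choose a smooth $\varphi$ that vanishes on $(-\infty,1-\beta]$, with $0\le\varphi'\le1$ and $\varphi(1)=\beta/2$. For $I\subset\{1,\dots,m\}$, define
$$
F_I(u)=\rho\sum_{i\in I}\varphi\big((\theta_i,u)\big).
$$
At each point of $K$, at most one term has nonzero derivative. That derivative is $\lambda g$ for some $g\in G$ and $\lambda\in[0,1]$. Since $G$ is star-shaped, $F_I\in\mathcal F(K,G)$. For $i\in I$, we have $F_I(\theta_i)=\rho^3/32=5\epsilon$.

Any set of fewer than $m$ training inputs misses some cap $C_i$. It cannot distinguish $F_{\{i\}}$ from $0$. Hence $\mathrm{data}(K,G,\epsilon)\ge m$.

**Step 3: (Controlling the Encoder)** The linear encoder is not counted in the complexity, so we must first reduce the dimension. Let $W=\mathrm{cmplx}(K,G,\epsilon)$ be finite. Approximate $F=F_{\{1,\dots,m\}}$ to accuracy $\epsilon$ by $\Phi\circ\mathcal L$, with $\mathrm{size}(\Phi)\le W$. After unused components are dropped, $\mathcal L$ has rank at most $W$.

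Within $\operatorname{span}(\theta_1,\dots,\theta_m)$, let $\mathcal V$ be the orthogonal complement of the kernel of $\mathcal L$. Then $\dim\mathcal V\le W$. Let $v_i\in K$ be the orthogonal projection of $\theta_i$ onto $\mathcal V$. Since $\mathcal Lv_i=\mathcal L\theta_i$, we have $F(v_i)\ge3\epsilon$.

Thus $v_i$ lies in some cap $C_j$, and $\|v_i\|\ge1-\beta$. It follows that
$$
\|v_i-\theta_i\|^2=1-\|v_i\|^2\le2\beta .
$$
Hence $\|\theta_i-\theta_j\|<\rho$, which forces $j=i$.

**Step 4: (Conclusion)** We have $F_I(v_i)\ge3\epsilon$ for $i\in I$, and $F_I(v_i)=0$ otherwise. Threshold the approximants of the $F_I$ at $3\epsilon/2$. They realize all labelings of $v_1,\dots,v_m\in\mathcal V$. By (B.1), $m\le CW^4$. ∎

### B.2. Proof of Proposition 2.9

Choose an even integer $n$ comparable to $\epsilon^{-d/r}$, and nonnegative smooth bumps $\psi_1,\dots,\psi_n\in K$ with disjoint supports and $\psi_j(q_j)=3\epsilon$. For $B\subset\{1,\dots,n\}$, the function $u_B=\sum_{j\in B}\psi_j$ belongs to $K$.

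Let $\mathcal B$ consist of the full set $\{1,\dots,n\}$ and an arbitrary collection of subsets of size $n/2$. Define
$$
F_{\mathcal B}(u)=\max_{B\in\mathcal B}\ \min_{j\in B}\ u(q_j).
$$
This functional is piecewise linear and $1$-Lipschitz. Wherever its derivative exists, it is one of the $\delta_{q_j}$.

For $|B|=n/2$, the value $F_{\mathcal B}(u_B)$ is $3\epsilon$ if $B\in\mathcal B$, and $0$ otherwise. Suppose that every $F_{\mathcal B}$ has complexity at most $W$ at accuracy $\epsilon$. Applying (B.1) on the span of the bumps gives
$$
\binom n{n/2}\le C(W+n)^4 .
$$
Hence $W\ge e^{cn}$ for large $n$. ∎

## Appendix C. Remaining Proofs

### C.1. The Data Bound in Theorem 2.3(a)

Use the identification of Appendix B.1. Let $g_1,\dots,g_N$ be an $\epsilon^2$-net of $G$ with $N=N(\epsilon^2)$. Take as training inputs the radial projections $u_{ij}$ of $(g_i-g_j)/\epsilon$ onto $K$.

Suppose that $F,F'\in\mathcal F(K,G)$ agree at these inputs. By (2.2), $D=F-F'$ is $1$-Lipschitz in $\mathcal Z$. Fix $u\in K$ and put $B=K\cap\operatorname{span}(u,g_1,\dots,g_N)$. Let $w$ maximize $D(w)-\frac\epsilon2\|w\|^2$ over $B$. For some $g,g'\in G$, the first-order condition is
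$$
(g-g'-\epsilon w,\ v-w)\le0\qquad\text{for all }v\in B .
$$
Thus $w$ is the nearest point of $B$ to $(g-g')/\epsilon$.

Choose $g_i$ and $g_j$ within $\epsilon^2/2$ of $g$ and $g'$ in $\mathcal Z$. The nearest-point projection onto $B$ is nonexpansive and maps $(g_i-g_j)/\epsilon$ to $u_{ij}$. Hence $\|w-u_{ij}\|\le\epsilon$, and
$$
D(u)\le D(w)+\epsilon/2\le3\epsilon/2 .
$$
The values at $u$ of all functionals consistent with the data therefore lie in an interval of length at most $3\epsilon/2$. Its midpoint recovers $F(u)$ to within $\epsilon$. ∎

### C.2. Proof of Proposition 2.7

Fix $u,u'\in K$. Let $v_\lambda$ be the solution with initial datum $u+\lambda(u'-u)$. For $\lambda>0$, the quotient $W_\lambda=(v_\lambda-v_0)/\lambda$ satisfies
$$
\partial_tW_\lambda+B_\lambda\cdot\nabla W_\lambda+c_\lambda W_\lambda=0,\qquad W_\lambda(\cdot,0)=u'-u .
$$
Here $B_\lambda$ and $c_\lambda$ are the averages of $\nabla_pH$ and $\partial_vH$ along the segment from $(v_0,\nabla v_0)$ to $(v_\lambda,\nabla v_\lambda)$. They are continuous, uniformly bounded and uniformly Lipschitz in $q$. Integration along the trajectory of $B_\lambda$ through $(y,T)$ gives
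$$
W_\lambda(y,T)=a_\lambda\,(u'-u)(q_\lambda),
$$
where $q_\lambda$ is the initial point of the trajectory and $a_\lambda=\exp(-\int_0^Tc_\lambda)$ is uniformly bounded.

The same formula at earlier times shows that $v_\lambda\to v_0$ uniformly. The $C^2$ bound then gives uniform convergence of the spatial gradients. Hence $B_\lambda\to B_0$ and $c_\lambda\to c_0$ uniformly, and so $(a_\lambda,q_\lambda)\to(a_0,q_0)$. This limit depends only on $u$ and $y$. The sensitivity is therefore $a_0\delta_{q_0}$, and Example 2.6 applies. ∎

### C.3. Proof of Corollary 2.8

For $r=1$, this is Theorem 2.5 after normalization. Let $r\ge2$. Since $F$ is Lipschitz on $K$, we may replace $u\in Q_\alpha$ by its truncation $u^n$ to the first $n$ coordinates, with $n$ algebraic in $\epsilon^{-1}$. Taylor's formula gives
$$
F(u^n)=\sum_{i=0}^{r-2}\frac{D^iF(0)[u^n,\dots,u^n]}{i!}+\int_0^1\frac{(1-t)^{r-2}}{(r-2)!}\,D^{r-1}F(tu^n)[u^n,\dots,u^n]\,dt .
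$$
The integrand is uniformly Lipschitz in $t$, so a quadrature with $O(\epsilon^{-1})$ nodes suffices.

Expand the multilinear forms in coordinates. This produces algebraically many terms. Each is a bounded multiple of a product of at most $r$ bounded factors. The factors are coordinates of $u$, or values at $tu^n$ of the functionals
$$
F_\nu(w)=D^{r-1}F(w)[e_{\nu_1},\dots,e_{\nu_{r-1}}].
$$
The sensitivities of $F_\nu$ form a $1$-Lipschitz image in $\mathcal X^*$ of the range of $D^rF$. The map $u\mapsto tu^n$ is linear and preserves $Q_\alpha$. By Theorem 2.5, all factors have algebraic complexity, uniformly in $\nu$ and $t$.

Finally, the product of two bounded numbers is approximated to accuracy $\delta$ by a ReLU network of size $O(\log\delta^{-1})$ [20, Proposition 3]. Approximate every factor and product to accuracy $\delta$, a sufficiently high power of $\epsilon$, and sum the terms. ∎
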